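# ReviBO: Sharp Rates for Bayesian Optimization with Point Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learners are often used in Bayesian optimization for their point forecasts alone, with exploration left to a generic surrogate. We determine what such forecasts are worth. The objective is $\alpha$-smooth on $[0,1]^d$ and is drawn from a prior that the advisor knows and the optimizer does not. We split the advisor's cumulative squared error into the part $V$ that the exact posterior mean also incurs and an excess $\mathcal E\le1$. Without advice, the minimax regret is $T^p$ with $p=(\alpha+d)/(2\alpha+d)$. With advice, for log-concave priors and up to logarithms, it is

$$\sqrt{TV}+T^{1-\alpha/d}+\mathcal E^{(1-p)/2}\,T^p .$$

This is the rate of an optimizer that is handed the prior, plus the advice-free rate at noise variance $\sqrt{\mathcal E}$. Our algorithm, ReviBO, attains it from one number per round, by inferring the advisor's uncertainty from how its forecasts move. The upper bound extends to arbitrary priors on an unknown class of small eluder dimension. If hypothetical prompts are allowed, the sharp rate becomes $\sqrt{TV}+(\mathcal ET)^p$. When $\alpha\ge d/2$, predictive densities of the same accuracy improve neither rate.

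## 1 Introduction

Bayesian optimization (BO) chooses expensive evaluations using a surrogate's mean and uncertainty. Large language models (LLMs) and other pretrained predictors can supply knowledge that a generic Gaussian process (GP) lacks (Liu et al., 2024; Müller et al., 2022). An LLM's stated uncertainty, however, tends to be less dependable than its forecasts.

CaliBO (Anonymous, 2027) therefore takes only a mean from the LLM. It regresses GP residuals on the LLM–GP disagreement, applies a clipped correction, and explores with the GP's own width. Its regret bound is the advice-free bound plus a nonnegative term, so it limits harm and leaves any benefit unproved. This raises a basic question: *how much of what an advisor knows can be turned into lower regret when it reports only point forecasts?*

The difficulty is that a confident forecast and a guess look alike. Checking a forecast against outcomes to accuracy $s$ takes about $s^{-2}$ evaluations, as many as ignoring the advisor. Checking it against the advisor's *next forecast* can be far cheaper, because an uncertain advisor reacts to new evidence and a confident one does not. Table 1 gives the resulting rates.

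**Table 1:** Minimax Bayesian regret over log-concave priors, up to logarithms, for $4\log T\le V\le T^{2p-1}$ and $\mathcal E\le1$.

| What the optimizer receives | Regret |
|---|---|
| The prior | $\sqrt{TV}$ |
| **Point forecasts on any history** | $\sqrt{TV}+(\mathcal ET)^p$ |
| **Point forecasts on the real history** | $\sqrt{TV}+T^{1-\alpha/d}+\mathcal E^{(1-p)/2}T^p$ |
| No advice | $T^p$ |

We make three contributions.

- **Uncertainty from revisions.** Small revisions certify small posterior variance under every bounded prior. The certificate tolerates arbitrary forecast errors of small total square.
- **Optimal algorithms.** ReviBO attains both middle rows without knowing the prior or $V$. For an exact advisor with $\alpha\ge d/2$, one scalar per round gives the same rate as the whole prior.
- **Matching lower bounds.** Every term is necessary, and total accuracy is the wrong measure of an advisor. One with total error $O(\log T)$ and $\mathcal E=1$ can be worthless. One with polynomially larger error and $\mathcal E=0$ can give a polynomial gain.

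## 2 Related Work

**Advice in BO and bandits.** Chen & Tong (2026) use predictions to reduce the GP-UCB regret bound by a constant factor. Wei et al. (2020) study loss predictors, and Cutkosky et al. (2022) study action hints. Regression-oracle methods use point forecasts through their total error, which gives about $\sqrt{KT(V+\mathcal E)}$ on $K$ arms (Foster & Rakhlin, 2020). The corresponding bound here is $\sqrt{TV}+K+\mathcal E^{1/4}\sqrt{KT}$, in which $K$ no longer multiplies $V$. For the advice-free rates see Scarlett et al. (2017), Liu et al. (2021) and, at low noise, Iwazaki & Takeno (2025).

**Predictors as implicit priors.** Modeling in-context learning as Bayesian inference is standard (Xie et al., 2022), although current LLMs depart from it (Falck et al., 2024). Simulating future outcomes to recover uncertainty underlies martingale posteriors (Fong et al., 2023) and the method of Cai et al. (2024), and our hypothetical-prompt variant borrows that idea. Cai et al. use full predictive distributions, do not assume log-concavity, and pay order $T\sqrt{\mathcal E}$ for excess log loss $\mathcal E$. Our corresponding penalty on $K$ arms is $\sqrt{K\mathcal ET}$.

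The relation between posterior variance and the derivative of the posterior mean is due to Hatsell & Nolte (1971), and Manor & Michaeli (2024) apply it to denoisers. Augenblick & Rabin (2021) relate belief movement to uncertainty reduction. We turn these ideas into a sequential certificate for imperfect forecasts and derive sharp regret rates from it.

## 3 Method

### 3.1 Problem Setting and Advisor Error

We minimize $f:[0,1]^d\to\mathbb R$ from outcomes $y_t=f(x_t)+\xi_t$ with independent standard normal noise. The regret is $R_T=\sum_{t\le T}(f(x_t)-\min f)$. The learner knows that $f$ lies in the Hölder ball $\mathcal C$ of exponent $\alpha>0$ and radius $B\ge1$, so $|f|\le B$. For non-integer $\alpha$, such balls contain the Matérn-$\alpha$ RKHS balls. We write $L=\log T$. Constants depend only on $(\alpha,d,B)$, and $\tilde O,\tilde\Omega$ also hide powers of $L$.

Let $\pi$ be the law of $f$ given everything the advisor knows. Let $m_t(x)$ and $v_t(x)$ be the posterior mean and variance after $t$ outcomes. We call $\pi$ *log-concave* if all its finite-dimensional marginals are log-concave.

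The advisor maps a history and a point to a number, possibly using an independent random seed. Its forecast for round $t$ is $a_t$. We assume that, under every non-anticipating sampling policy, including policies that know $\pi$ and the seed,

$$\mathbb E\sum_{t\le2T}v_{t-1}(x_t)\le V,\qquad \mathbb E\sum_{t\le2T}\big(a_t-m_{t-1}(x_t)\big)^2\le\mathcal E, \tag{1}$$

where $V\ge1\ge\mathcal E$. The second sum is the advisor's excess square loss on the outcomes, relative to the best possible forecaster. The two sums add up to $\mathbb E\sum_t(a_t-f(x_t))^2$.

With **record access**, the learner sees $a_t$ after choosing $x_t$. With **prompt access**, it may also query the advisor, at no cost, on invented histories shorter than $2T$.

### 3.2 Settling a Point by Its Revisions

Fix a point $z$, an accuracy $s$ and an integer $n\ge1$. A *block* evaluates $z$ exactly $2n$ times. Its *reading* is one of its last $n$ forecasts, chosen uniformly by a private coin. The coin prevents the advisor from concentrating its errors on the forecasts that are used.

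$\mathrm{Settle}(z)$ runs blocks at $z$. A block other than the first is *quiet* if its reading differs from the previous reading by at most

$$\zeta=s^2\sqrt n,$$

and *loud* otherwise. The call ends after $\lceil3L\rceil$ consecutive quiet blocks.

### 3.3 Elimination

ReviBO works at levels $j=0,1,\dots$ with accuracies $\epsilon_j=2^{-j}\ge\epsilon_*$. The first active set $A_0$ is a grid of mesh $T^{-1/\min(\alpha,1)}$.

Level $j$ chooses interpolation points $Z_j\subseteq A_j$ and weights $w_z(x)$ as in Lemma 6. It settles every $z\in Z_j$ with parameters $(s_j,n_j)$. It then runs one more block at each $z$, takes the reading as an estimate $b_z$, and sets

$$g_j(x)=\sum_{z\in Z_j}w_z(x)b_z,\qquad A_{j+1}=\{x\in A_j:\ g_j(x)\le\min\nolimits_{A_j}g_j+\epsilon_j\}. \tag{2}$$

Appendix A lists the parameters.

### 3.4 Hypothetical Prompts

With prompt access, settling can use simulated data. A *rollout* extends the real history by $\lceil s^{-2}\rceil$ invented outcomes at $z$. Each equals the advisor's current forecast plus standard normal noise.

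A *probe* draws $\lceil L^2\rceil$ rollouts and averages the outcomes within each. It *passes with estimate $b$* if at least a fraction $1-\delta/2$ of the averages lie within $4s/\sqrt\delta$ of some $b$. The constant $\delta$ is fixed in Appendix B.6.

At coarse levels, this variant estimates $f(z)$ by averaging real outcomes, as insurance against a bad advisor. At fine levels, it probes $z$, makes one real evaluation after each failed probe, and stops when a probe passes.

## 4 Theory

All proofs are in Appendix B.

**What a revision reveals.**

**Lemma 1 (Revisions and variance).** *Let $\theta\in[-B,B]$ have any law, and let $Y\mid\theta\sim\mathcal N(\theta,1/u)$. Write $m(Y)$ and $v(Y)$ for the posterior mean and variance. For all $c\in\mathbb R$ and $\zeta>0$,*

$$\text{(i)}\ \ \mathbb E\,\frac{v(Y)}{|m(Y)-c|+\zeta}\le\frac{\log(1+B/\zeta)}{\sqrt u},\qquad \text{(ii)}\ \ \mathbb E\,|m(Y)-\mathbb E\theta|\le\sqrt u\,\operatorname{Var}\theta .$$

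By (i), a posterior is unlikely to have large variance while its mean stays near a value fixed in advance. By (ii), large revisions require large variance, so loud blocks can be charged to $V$.

**What the records are worth.**

**Theorem 2 (Record access).** *Assume (1).*

*(a) Given only $T,\alpha,B$ and $\mathcal E$, ReviBO satisfies, for every log-concave $\pi$,*

$$\mathbb ER_T=\tilde O\Big(\sqrt{TV}+T^{1-\alpha/d}+\mathcal E^{(1-p)/2}T^p\Big).$$

*(b) Let $\pi$ be any prior on a class $\mathcal F\subseteq\mathcal C$ whose eluder dimension at scale $T^{-1/2}$ is at most $D$, where $D\ge1$ and $D\mathcal E\le1$. Given also $D$ and $V$, but neither $\mathcal F$ nor $\pi$, ReviBO satisfies*

$$\mathbb ER_T=\tilde O\Big(\sqrt{TDV}+T^{1-\alpha/d}+(D\mathcal E)^{(1-p)/2}T^p\Big).$$

The first term in (b) has the form that Russo & Van Roy (2013) obtain when the class is known, with $V$ in place of its metric entropy. For Gaussian priors, $V$ is controlled by the maximal information gain $\gamma_T$ (Srinivas et al., 2010).

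**Corollary 3 (An advisor that knows the kernel).** *Let $\pi$ be a GP with any mean and any kernel satisfying $k(x,x)\le1$, conditioned on $\{f\in\mathcal C\}$, an event assumed to have positive probability. Without knowing the mean or the kernel, ReviBO has regret $\tilde O\big(\sqrt{T(1+\gamma_T(k))}+T^{1-\alpha/d}+\mathcal E^{(1-p)/2}T^p\big)$.*

**What hypothetical prompts add.**

**Theorem 4 (Prompt access).** *Assume (1). Given only $T,\alpha,B$ and $\mathcal E$, the variant of Section 3.4 satisfies $\mathbb ER_T=\tilde O\big(\sqrt{TV}+(\mathcal ET)^p\big)$ for every log-concave $\pi$.*

**What no method can do.**

**Theorem 5 (Lower bounds).** *Let $T$ be large, $4L\le V\le T^{2p-1}$ and $0\le\mathcal E\le1$. For every learner there are a log-concave prior and an advisor satisfying (1) such that:*

*(a) under record access, even if each round reveals forecasts at all points,*

$$\mathbb ER_T=\tilde\Omega\Big(\sqrt{TV}+T^{1-\alpha/d}+\mathcal E^{(1-p)/2}T^p\Big);$$

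*(b) under prompt access, $\mathbb ER_T=\tilde\Omega\big(\sqrt{TV}+(\mathcal ET)^p\big)$.*

*The term $\sqrt{TV}$ remains if the learner knows $\pi$. If the advisor also reports predictive densities with cumulative excess log loss at most $\mathcal E$, then (b) still holds, and (a) holds whenever $\alpha\ge d/2$.*

## 5 Discussion and Limitations

**Which uncertainty to use.** For $\alpha\ge d/2$, the results support CaliBO's decision to discard the advisor's stated uncertainty: error bars validated by log loss do not improve the minimax rate. The advisor's *actual* uncertainty is what matters, and ReviBO gains by spending few evaluations where that uncertainty is small.

**Limitations.** A polynomial gain requires polynomially small excess loss over the whole run. Theorem 5 shows that this demanding condition is necessary, and we do not claim that present LLMs meet it. The learner must also be given a valid bound on $\mathcal E$ (Remark 11). The analysis uses Gaussian noise and repeated evaluations. We do not show that the dependence on $D$ is tight, and we report no experiments.

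## 6 Conclusion

A forecaster that is close to optimal for its own knowledge reveals its uncertainty through its revisions. In terms of regret, real histories reduce the noise variance of the remaining search to $\sqrt{\mathcal E}$, and hypothetical histories reduce its horizon to $\mathcal ET$. For log-concave priors, both reductions are optimal up to logarithms.

## A Algorithm Details

**Algorithm 1: ReviBO** (halted after $T$ evaluations)

1. For $j=0,1,\dots$ while $\epsilon_j\ge\epsilon_*$:
   1. Choose $Z_j$ and the weights by Lemma 6, applied to $(A_j,\epsilon_j)$.
   2. Run $\mathrm{Settle}(z)$ for every $z\in Z_j$.
   3. Run one further block at every $z\in Z_j$, with reading $b_z$.
   4. Form $A_{j+1}$ by (2).
2. Evaluate any point of the last active set in all remaining rounds.

| Result | $\kappa$ | $s_j^2$ | $\epsilon_*$ |
|---|---|---|---|
| Theorem 2(a) | $\sqrt{\mathcal E}$ | $\epsilon_j^2/L^4$ | $\max\{T^{-1/2},\,T^{-\alpha/d},\,(\kappa/T)^{1-p}\}$ |
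| Theorem 2(b) | $\sqrt{D\mathcal E}$ | $\epsilon_j\epsilon_*/D$ | $\max\{\sqrt{DV/T},\,T^{-\alpha/d},\,(\kappa/T)^{1-p}\}$ |
| Theorem 4 | not used | $\epsilon_j^2/L^4$ | $L^2/\sqrt T$ |

In Theorem 2, $n_j=\max\{1,\lceil\kappa/(\epsilon_j\epsilon_*)\rceil\}$.

In Theorem 4, steps 1.2 and 1.3 are replaced as follows. Let $\epsilon_\circ=(\mathcal ET)^{p-1}$, which is infinite if $\mathcal E=0$. A level is coarse if $\epsilon_j\ge\epsilon_\circ$, and then $b_z$ is the average of $\lceil s_j^{-2}\rceil$ real outcomes. At the other levels, $b_z$ is the estimate from the first probe that passes.

## B Theoretical Analysis

### B.1 Conventions and Cited Facts

We take $T$ larger than a constant, since the upper bounds are otherwise trivial. Let $\mathcal G_t$ be generated by the advisor's seed, all the learner's coins and the first $t$ outcomes. Then $x_{t+1}$ and $a_{t+1}$ are $\mathcal G_t$-measurable, $m_t(z)$ is a martingale, and $v_t(z)$ is a nonnegative supermartingale.

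Log-concavity is preserved by Gaussian likelihoods and by linear images. We use two further facts.

- **(F1)** A real log-concave variable $X$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\Pr(|X-\mathbb EX|>u\sigma)\le e^{1-u}$ (Lovász & Vempala, 2007).
- **(F2)** Reweighting a Gaussian law by a log-concave function does not increase the variance of any linear functional (Brascamp & Lieb, 1976).

### B.2 What a Revision Reveals

*Proof of Lemma 1.* Differentiating Bayes' formula gives $m'(y)=u\,v(y)\ge0$. The density of $Y$ is at most $\sqrt{u/2\pi}$. The expectation in (i) is therefore at most

$$\frac1{\sqrt{2\pi u}}\int\frac{m'(y)\,dy}{|m(y)-c|+\zeta}\le\frac1{\sqrt{2\pi u}}\int_{-B}^B\frac{dm}{|m-c|+\zeta}\le\frac{2\log(1+B/\zeta)}{\sqrt{2\pi u}} .$$

For (ii), let $\bar\theta=\mathbb E\theta$ and $h(\theta)=\mathbb E[\operatorname{sign}(m(Y)-\bar\theta)\mid\theta]$. As a Gaussian smoothing of a function bounded by one, $h$ is defined on $\mathbb R$ and is $\sqrt u$-Lipschitz. Hence

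$$\mathbb E|m(Y)-\bar\theta|=\mathbb E\big[(\theta-\bar\theta)(h(\theta)-h(\bar\theta))\big]\le\sqrt u\operatorname{Var}\theta.\qquad\square$$

### B.3 From Estimates to Regret

**Lemma 6 (Interpolation).** *There is a constant $\Lambda$ with the following property. Every finite $A\subset[0,1]^d$ and $\epsilon\le1$ admit a set $Z\subseteq A$ with $|Z|\lesssim\epsilon^{-d/\alpha}$ and weights such that, for all $x\in A$ and $f\in\mathcal C$,*

$$\sum_z|w_z(x)|\le\Lambda,\qquad\Big|f(x)-\sum_zw_z(x)f(z)\Big|\le\epsilon/8 .$$

*Proof.* We use barycentric spanners (Awerbuch & Kleinberg, 2008). Let $\Lambda$ be the dimension of the polynomials of degree below $\alpha$. Partition the domain into cubes of side $h$. In each cube, take a basis of these polynomials restricted to the points of $A$, and choose points maximizing the absolute interpolation determinant. By Cramer's rule, the interpolation weights have modulus at most one. They reproduce Taylor polynomials, so the error is $O(h^\alpha)$. Take $h$ to be a small multiple of $\epsilon^{1/\alpha}$. $\square$

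Let $T_j$ count the evaluations at level $j$. Let $W_j=\max_{z\in Z_j}|b_z-f(z)|$ if the level is completed, and $W_j=0$ otherwise. Put

$$U_j=\frac{W_j^2}{\epsilon_j}\,\mathbf 1\Big\{W_j>\frac{\epsilon_j}{3\Lambda}\Big\}.$$

**Lemma 7 (Elimination).** *Every $x\in A_j$ has $f(x)-\min f\lesssim\epsilon_j+\sum_{i<j}U_i$. Consequently,*

$$R_T\lesssim T\epsilon_*+\sum_j\epsilon_jT_j+T\sum_jU_j .$$

*Proof.* On $A_j$ we have $|g_j-f|\le\eta_j:=\epsilon_j/8+\Lambda W_j$. If $U_j=0$, then $2\eta_j\le\epsilon_j$, so the minimizer of $f$ on $A_j$ survives. Otherwise $2\eta_j\lesssim U_j$. The minimizer of $g_j$ always survives, so the active minimum rises by at most $2\eta_j$.

In both cases every survivor is within $\epsilon_j+2\eta_j$ of $\min_{A_j}f$. Sum the rises over levels, and note that the grid $A_0$ loses only $O(1/T)$. $\square$

### B.4 Soundness and Cost of Settling

Call a block *complete* if it ends by round $T$. Whether it is complete is known when it starts. For a block at $z$, let $\rho$ be the number of outcomes observed before its reading, and let $e=a_{\rho+1}-m_\rho(z)$ be the reading's error. Then $\rho$ is a stopping time.

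Let $Q_j$ be the sum of $e^2$ over the complete blocks of level $j$. A block's coin is independent of everything that happens up to the end of that block. Averaging over the coins and using (1) gives

$$\mathbb EQ_j\le\mathcal E/n_j. \tag{3}$$

**Lemma 8 (Soundness).** *Each call $\mathrm{Settle}(z)$ at level $j$ has a stopping time $\tau_z$, either infinite or the reading time of one of its complete blocks, such that when it is finite,*

$$v_{\tau_z}(z)\lesssim L\big(s_j^2+|e_z|/\sqrt{n_j}\big). \tag{4}$$

*Here $e_z$ is that block's error. With probability at least $1-1/T$, every call that finishes has $\tau_z<\infty$.*

*Proof.* Drop the index $j$, and let $\ell=\log(1+B/\zeta)\lesssim L$. Consider a block other than the first, and let $c$ be the previous reading. Call the block *revealing* if

$$v_\rho(z)\le2\ell\,\big(|m_\rho(z)-c|+\zeta\big)/\sqrt n .$$

Condition on the start of the block. The reading follows a known number $u\ge n$ of fresh outcomes at $z$, whose average is sufficient. By Lemma 1(i) and Markov's inequality, the block is revealing with conditional probability at least $1/2$.

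Let $\tau_z$ be the reading time of the first complete block that is both quiet and revealing. A quiet block has $|m_\rho(z)-c|\le\zeta+|e|$, which gives (4).

A finished call with $\tau_z=\infty$ contains $\lceil3L\rceil$ consecutive non-revealing blocks. There are at most $T$ starting positions for such a run, so this has probability at most $T2^{-3L}\le1/T$. $\square$

**Lemma 9 (Cost).**

$$\mathbb ET_j\lesssim L\Big(n_j\epsilon_j^{-d/\alpha}+\frac V{s_j^2}+\frac{\mathcal E}{n_js_j^4}\Big).$$

*Proof.* Drop the index $j$. Let $\rho'<\rho$ be consecutive reading times in one call, with errors $e'$ and $e$. Then

$$\mathbf 1\{\text{loud}\}\le\frac{2|m_\rho(z)-m_{\rho'}(z)|}\zeta+\frac{16(e^2+e'^2)}{\zeta^2}.$$

Whether the later block is run and complete is $\mathcal G_{\rho'}$-measurable, as is $\rho-\rho'\le3n$. Lemma 1(ii) bounds the conditional mean of the first term by $2\sqrt3\,v_{\rho'}(z)/s^2$.

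The first $n$ rounds of the earlier block precede its reading. By the supermartingale property, $n\,v_{\rho'}(z)$ is at most, in expectation, the sum of $v_{t-1}(x_t)$ over those rounds. Summing over complete blocks and using (1) and (3), the number $N$ of complete loud blocks satisfies

$$\mathbb EN\lesssim\frac V{ns^2}+\frac{\mathcal E}{n^2s^4}.$$

The level starts $O(L(|Z_j|+N))$ blocks, each of length $2n$. $\square$

### B.5 Regret Under Record Access

There are $O(L)$ levels. In both parts of Theorem 2, the parameters satisfy

$$\frac\kappa{n_j}\le\epsilon_j\epsilon_*,\qquad \epsilon_j\,n_j\epsilon_j^{-d/\alpha}\le\max\{1,\epsilon_*^{1-d/\alpha}\}+\kappa\,\epsilon_*^{-1-d/\alpha}\le2T\epsilon_* . \tag{5}$$

Events of probability $O(1/T)$ add $O(1)$ to the regret, and we discard them below.

*Proof of Theorem 2(a).* Fix a call with $\tau=\tau_z<\infty$, and put $X=|f(z)-m_\tau(z)|/\sqrt{v_\tau(z)}$, with $0/0=0$. By (F1), $\mathbb E[e^{X/2}\mid\mathcal G_\tau]\le4$. Apply Markov's inequality to $e^{X/2}$, and the maximal inequality to the martingale $\mathbb E[e^{X/2}\mid\mathcal G_t]$. Together with Jensen's inequality, they show that with probability at least $1-8/T^2$,

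$$|f(z)-m_t(z)|\le8L\sqrt{v_\tau(z)}\quad\text{for all }t\ge\tau .$$

Take a union bound over at most $T$ calls. Every reading error at level $j$ is at most $\sqrt{Q_j}$, so Lemma 8 gives

$$W_j^2\lesssim L^3s_j^2+L^3\sqrt{Q_j/n_j}+Q_j .$$

The first term equals $\epsilon_j^2/L$. For large $T$, it can be absorbed into the left side whenever $W_j>\epsilon_j/(3\Lambda)$. By (3) and (5),

$$\mathbb EU_j\lesssim\frac{L^3\sqrt{\mathcal E}}{n_j\epsilon_j}\le L^3\epsilon_* .$$

It remains to bound $\epsilon_j\mathbb ET_j$ by Lemma 9. The first term is covered by (5). Since $T_j\le T$, the second contributes at most a constant times

$$\epsilon_j\min\{T,\,L^5V/\epsilon_j^2\}=\tilde O(\sqrt{TV}).$$

The third contributes $\tilde O(\sqrt{\mathcal E}\,\epsilon_*/\epsilon_j^2)$, which is $\tilde O(1/\epsilon_*)=\tilde O(T\epsilon_*)$. Lemma 7 now gives $\mathbb ER_T=\tilde O(\sqrt{TV}+T\epsilon_*)$, as claimed. $\square$

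*Proof of Theorem 2(b).* Recall that $x$ is $\Delta$-independent of $x_1,\dots,x_r$ if some $f,f'\in\mathcal F$ have $\sum_i(f-f')^2(x_i)\le\Delta^2$ and $|f-f'|(x)>\Delta$. By hypothesis, for each $\Delta\ge T^{-1/2}$, a sequence of successively $\Delta$-independent points has length at most $D$.

*Step 1 (a small core).* For each $\Delta=2^i/\sqrt T\le2B$ with $i\ge0$, take a maximal such sequence in $Z_j$. Let $Z'$ be their union, so $|Z'|\lesssim DL$. Write $\|\cdot\|$ for the maximum norm on $Z_j$. Then

$$\|f-f'\|^2\le4\sum_{z\in Z'}(f-f')^2(z)+1/T\qquad(f,f'\in\mathcal F). \tag{6}$$

Indeed, suppose $\|f-f'\|>T^{-1/2}$, and take the largest listed $\Delta$ strictly below it. Maximality forces the sum to exceed $\Delta^2\ge\|f-f'\|^2/4$. The learner does not know $Z'$, but $Z'$ is determined when the level starts.

*Step 2 (the core controls all readings).* Let $t'$ be the time when the last call of the level finishes. Let $A\in\mathcal G_{t'}$ be the event that $t'\le T$ and all its times $\tau_z$ are finite. Apply (6) to two independent posterior draws and use Jensen's inequality:

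$$\mathbb E\big[\|f-m_{t'}\|^2\mid\mathcal G_{t'}\big]\le8\sum_{z\in Z'}v_{t'}(z)+1/T .$$

By Doob's $L^2$ inequality for the submartingale $\|m_t-m_{t'}\|$, the same bound holds for $\sup_{t\ge t'}\|f-m_t\|^2$ with an extra factor of $9$.

Optional stopping, (4), Cauchy–Schwarz and (3) give

$$\mathbb E\Big[\mathbf 1_A\sum_{z\in Z'}v_{t'}(z)\Big]\le\mathbb E\sum_{z\in Z'}v_{\tau_z}(z)\mathbf 1\{\tau_z<\infty\}\lesssim L^2\Big(Ds_j^2+\frac{\sqrt{D\mathcal E}}{n_j}\Big)\lesssim L^2\epsilon_j\epsilon_* .$$

On the event of Lemma 8, $W_j^2\le2\cdot\mathbf 1_A\sup_{t\ge t'}\|f-m_t\|^2+2Q_j$. Both $\mathbb EQ_j$ and $1/T$ are at most $\epsilon_j\epsilon_*$, so $\mathbb EU_j\lesssim L^2\epsilon_*$.

*Step 3 (cost).* We have $\epsilon_jV/s_j^2=DV/\epsilon_*$ and $\epsilon_j\mathcal E/(n_js_j^4)\le D\kappa/\epsilon_*$. Both are at most $T\epsilon_*$. Lemmas 7 and 9, with (5), give $\mathbb ER_T=\tilde O(T\epsilon_*)$. $\square$

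*Proof of Corollary 3.* The set $\mathcal C$ is convex and Gaussian measures are log-concave. Hence the conditional probability of $\mathcal C$ given finitely many function values is a log-concave function of those values, and $\pi$ is log-concave. By (F2), $v_t(x)$ is at most the posterior variance of the unconditioned GP. Along any sequence of $2T$ points, those variances sum to $O(\gamma_{2T}(k))=O(\gamma_T(k))$ (Srinivas et al., 2010). Apply Theorem 2(a). $\square$

### B.6 Regret Under Prompt Access

*Proof of Theorem 4.*

*Step 1 (rollouts are close to real continuations).* Suppose $\theta\in[-B,B]$ has mean $m$ and variance $v$, and let $\theta'$ be an independent copy. The $\chi^2$-divergence of the law of $\theta+\xi$ from $\mathcal N(m,1)$ equals $\mathbb Ee^{(\theta-m)(\theta'-m)}-1\lesssim v^2$. Hence

$$\mathrm{KL}\big(\theta+\xi\,\|\,\mathcal N(a,1)\big)\le\tfrac12(a-m)^2+Cv^2. \tag{7}$$

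Fix a real history and a point $z$ with posterior mean $m$ and variance $v$. Let $v^{(i)}$ be the variance after $i$ further real evaluations at $z$. By (F2), $v^{(i)}\le1/i$. By Jensen's inequality and (F1), $\mathbb E(v^{(i)})^2\le\mathbb E(f(z)-m)^4\lesssim v^2$. Thus $\sum_{i\ge0}\mathbb E(v^{(i)})^2\lesssim v$.

Let $P$ be the law of the average of $n=\lceil s^{-2}\rceil\le T$ real outcomes, and $\tilde P$ the law of a rollout average. Let $\mathcal X$ be the conditional expected excess loss over $T$ further real evaluations at $z$. The chain rule, (7) and data processing give

$$\mathrm{KL}(P\|\tilde P)\le\mathcal X/2+C_0v .$$

Set $K_0=1+C_0B^2$ and $\delta=e^{-2K_0-2}$.

*Step 2 (bad runs are rare).* Call a run *bad* if $\mathcal X>\delta^2/8$ at some time $t\le T$ and some $z\in A_0$. Consider the policy that follows the algorithm until this first happens and then evaluates that $z$ for $T$ rounds. Its excess loss is at least $(\delta^2/8)\Pr(\text{bad})$. By (1), $\Pr(\text{bad})\lesssim\mathcal E$.

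*Step 3 (probes work on other runs).* There are polynomially many probes. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-O(1/T)$ every probe estimates the $\tilde P$-mass of every interval to within $\delta/8$. Assume this event and a run that is not bad.

If $v\le s^2$, then $\mathrm{KL}(P\|\tilde P)\le\delta^2/8$ for large $T$, so the total variation distance is at most $\delta/4$. By Chebyshev's inequality, $P$ has mass at most $\delta/8$ farther than $4s/\sqrt\delta$ from $m$. The probe therefore passes.

Conversely, suppose it passes with an interval $I$ centered at $b$. Then $\tilde P(I^c)\le\delta$. The inequality

$$K_0\ge\mathrm{KL}(P\|\tilde P)\ge P(I^c)\log(1/\delta)-\log2$$

gives $P(I)>1/2$. Since $P$ is log-concave, (F1) shows that its variance, and hence $v$, is $O(s^2)$. Chebyshev's inequality then gives $|b-m|\lesssim s$.

*Step 4 (regret).* Use (F1) at the passing times and Gaussian tails at the coarse levels. Outside an event of probability $O(1/T)$, we obtain $W_j\lesssim L^{3/2}s_j=\epsilon_j/\sqrt L$ at all coarse levels, and also at all fine levels if the run is not bad. At those levels $U_j=0$.

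The coarse levels cost $\tilde O(\epsilon_\circ^{-1-d/\alpha})=\tilde O((\mathcal ET)^p)$.

On runs that are not bad, a fine level evaluates $z$ only when $v>s_j^2$. By (1), its expected cost is $O(\epsilon_j\min\{T,V/s_j^2\})=\tilde O(\sqrt{TV})$. The final rounds cost $\tilde O(\sqrt T)$.

On bad runs, Lemma 7 bounds the regret after the coarse levels by $O(T\min\{1,\epsilon_\circ\})$. By Step 2, their expected contribution is $O((\mathcal ET)^p)$. $\square$

The $K$-arm bounds quoted in Section 2, for log-concave priors and $K\le T$, follow from the same proofs with $Z_j=A_j$. Take $\epsilon_*=\max\{T^{-1/2},K/T,\sqrt{K\kappa/T}\}$ for record access and $\epsilon_\circ=\sqrt{K/(\mathcal ET)}$ for prompt access.

### B.7 Lower Bounds

For small $\epsilon$, there are disjoint cells $0,\dots,K$ with $K\asymp\epsilon^{-d/\alpha}$ and smooth bumps $\phi_i\ge0$ of height one supported in them, such that $\sum_i\theta_i\phi_i\in\mathcal C$ whenever all $|\theta_i|\le3\epsilon$.

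In *world $0$*, $f=f_0:=-\epsilon\phi_0$. In *world $i\ge1$*, $f=f_0+\theta\phi_i$ with $\theta$ uniform on $[-3\epsilon,3\epsilon]$. These priors are log-concave. With $S_t=\sum_{r\le t}\phi_i(x_r)^2$, (F2) gives

$$\sum_{t\le2T}v_{t-1}(x_t)\le\sum_{t\le2T}\phi_i(x_t)^2\min\{1,1/S_{t-1}\}\le3\log(1+2T)\le V .$$

The next lemma adapts the argument of Lattimore (2015).

**Lemma 10 (Hidden cell).** *Let $1\le n\le\min\{\epsilon^{-2},T/2\}$. Suppose that in each world $i\ge1$, on seeds of probability $q$, the advisor answers as in world $0$ until $n$ real outcomes in cell $i$ have been observed. Then the regret is at least $\epsilon Kn/100$ in world $0$, or at least $q\epsilon T/24$ in some other world.*

*Proof.* Let $N_i$ count the evaluations in cell $i$. If the first alternative fails, some $i\ge1$ has $\mathbb E_0N_i\le n/100$.

Stop the run when it chooses its $n$-th point in cell $i$. Given $\theta$ and a seed as above, the KL divergence from the stopped transcript in world $0$ to that in world $i$ is at most $(9\epsilon^2/2)(n/100)$. By Markov's and Pinsker's inequalities, $N_i<n$ with conditional probability at least $1/2$ in world $i$.

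With probability $1/6$ we have $\theta\le-2\epsilon$. Every evaluation outside cell $i$ then costs at least $\epsilon$. $\square$

*Proof of Theorem 5.* It suffices to obtain each term from some instance.

*Record access.* Take

$$\epsilon=\max\{T^{-\alpha/d},(\sqrt{\mathcal E}/T)^{1-p}\},\qquad n=1+\lfloor c\sqrt{\mathcal E}/\epsilon^2\rfloor,$$

with $c$ a small constant. Then $Kn\gtrsim T$, and $n$ satisfies the conditions of Lemma 10. In world $0$ the advisor reports $f_0$. In world $i$ it reports $f_0$ until it has seen $n$ outcomes in cell $i$, and is exact afterward.

The posterior mean of $\theta$ is a martingale started at zero. It is $9\epsilon^2$-Lipschitz in each new outcome from cell $i$, and that outcome has predictive variance at most $2$. After $r$ such outcomes its second moment is $O(r\epsilon^4)$. Under any policy, the excess square loss is therefore

$$O\Big(\sum_{r<n}r\epsilon^4\Big)=O\big((n-1)^2\epsilon^4\big),$$

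which is at most $\mathcal E$ for small $c$. Lemma 10 with $q=1$ gives regret $\Omega(T\epsilon)$. This yields the last two terms of (a).

For density forecasts, the advisor reports $\mathcal N(f_0(x),1)$ while it is hiding. By (7), its excess log loss is $O(n^2\epsilon^4)$, which is at most $\mathcal E$ when $n\ge2$ and $c$ is small. If $n=1$, then $\epsilon\lesssim T^{-\alpha/d}$. For $\alpha\ge d/2$ this gives $T\epsilon\lesssim\sqrt T$, and the term $\sqrt{TV}$ below suffices.

*Prompt access.* Let $q=c\mathcal E/L$. If $qT$ is below a large constant, then $(\mathcal ET)^p\lesssim\sqrt T$ and there is nothing to add. Otherwise take $\epsilon=(qT)^{p-1}$ and $n=\lfloor\epsilon^{-2}\rfloor$.

Let $M$ be the Bayes forecaster for the mixture that gives weight $1-q$ to world $0$ and $q/K$ to each other world. In world $0$ the advisor is $M$. In world $i$ it is $M$ with probability $q$ and exact otherwise.

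By the chain rule, under any policy the excess log loss of $M$ in a world is at most the logarithm of that world's inverse weight. The advisor's excess log loss is thus at most $2q$ in world $0$, and at most $q\log(K/q)\lesssim qL$ in the others. The predictive laws of $M$ are $(1+B^2)$-sub-Gaussian, so each squared difference of means is at most $2(1+B^2)$ times the corresponding KL divergence. Both excess losses are therefore at most $\mathcal E$ for small $c$. Lemma 10 gives regret $\Omega((qT)^p)$.

*Known prior.* Now let $K=\lceil V\rceil$, $h=c\sqrt{K/T}$ and $\lambda=1+\log K$. Take $f=-(h/\lambda)\sum_{i\le K}\theta_i\phi_i$, where the $\theta_i$ are independent with density proportional to $e^{-\theta}$ on $[0,\lambda]$. Let the advisor be exact.

This prior is log-concave. For small $c$, it lies in $\mathcal C$ because $V\le T^{2p-1}$, and it satisfies (1) because $2Th^2\le V$.

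Let $E_i$ be the event that $\theta_i\ge\lambda-1/2$ and all other coefficients are at most $\lambda-1$. These events are disjoint and equally likely. Their total probability is at least a constant, since $\Pr(\theta_i>\lambda-1)\le1/K$ and $\Pr(\theta_i\ge\lambda-1/2)\ge1/(5K)$.

Let $\mathbb E_0$ denote expectation given that all coefficients are at most $\lambda-1$. Couple the coefficients other than $\theta_i$. Pinsker's inequality then gives

$$\mathbb E[N_i\mid E_i]\le\mathbb E_0N_i+\tfrac12Th\sqrt{\mathbb E_0N_i}.$$

The average of the right side over $i$ is at most $T/K+cT/2\le3T/4$. On $E_i$, each evaluation outside cell $i$ costs at least $h/(2\lambda)$. Hence $\mathbb ER_T\gtrsim Th/\lambda=\tilde\Omega(\sqrt{TV})$, even for a learner that knows the prior. $\square$

**Remark 11 (The bound on $\mathcal E$ must be supplied).** In the record-access construction, the advisor in world $0$ is exact. Apply Lemma 10 with $q=1$, $\epsilon=CT^{p-1}$ and $n\asymp\epsilon^{-2}$, for an arbitrarily large constant $C$. A learner with regret $o(T^p)$ in these exact-advisor instances then has regret at least $CT^p/24$ against some advisor with $\mathcal E\le1$. Thus no record-access learner attains the rates of Theorem 2(a) for all $\mathcal E$ at once without some loss.
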